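# The Exact Threshold for Certifying Stability from One Noisy Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Turney's theory of cross-validation error measures the instability of a learning algorithm by training it twice, on the same inputs with independent label noise, and counting the predictions that change. In practice there is only one training set. This paper asks how stable an algorithm must be before that one set can show it to be stable. The tester knows the algorithm and the noise level $p$ and has unlimited computing time, but does not know the target concept.

For algorithms that base each prediction on $k$ labels, the best power that can be guaranteed is given by an explicit Gaussian formula, in the limit of large $k$. Reliable certification becomes possible for every algorithm when the instability falls to $\exp(-(\lambda^*+o(1))\sqrt{kV})$, and no sooner. Here $V=p(1-p)\ln^2((1-p)/p)$ is the dispersion of the binary symmetric channel and $\lambda^*$ is a sum of two normal quantiles. For voting, by contrast, any vanishing instability is enough.

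## 1 Introduction

This paper deals with the stability of algorithms that learn from examples with noisy boolean labels. Turney (1994) bounds cross-validation error by the sum of training error and instability. He shows that voting among $k$ neighbors can be less stable than using a single neighbor, and he proposes to detect this from the training set, given the noise level. For more complicated algorithms, he suggests Monte Carlo simulation.

Simulation gives the instability for any specified target concept. However, the modeler sees only one noisy copy of the true target, and stable and unstable targets may produce similar data. Suppose that the algorithm is in fact very stable on the true target. How stable must it be for the modeler to find this out?

Section 2 makes the question precise. A test may certify an unstable case with probability at most $\alpha$. Its *power* is the probability that it certifies a stable case.

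Section 3 builds a test for a single prediction. The main step shows that any sufficiently rare event can be enlarged, with a gain determined by the dispersion $V$, for all targets at once.

Section 4 extends the test to whole models and constructs a model for which no test does better. The result is Theorem 6. If the true instability is at most $\exp(-\lambda\sqrt{kV})$, where $\lambda>0$, then the best power that can be guaranteed tends to:

$$\min\left\{1,\ \frac{\alpha}{\Phi(\Phi^{-1}(1-h)-\lambda)}\right\} \tag{1}$$

Here $\Phi$ is the standard normal distribution function and $2h(1-h)$ is the level of instability that is to be ruled out. The section ends by showing that voting is much easier to certify.

Section 5 works through an example. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2 Certifying Stability

### 2.1 Instability

Following Turney (1994), we hold $n$ inputs fixed. The *target* is the vector $f\in\{0,1\}^n$ of their noise-free labels. The observed labels are $y=f\oplus z$, where the elements of $z$ are independent and equal 1 with probability $p$. We assume $0<p<1/2$ and write:

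$$q=1-p \qquad \ell=\ln(q/p) \qquad V=pq\,\ell^2 \tag{2}$$

Let $\|\cdot\|$ count the ones in a vector. The distribution of $y$ is $P_f(y)=p^{\|y\oplus f\|}q^{\,n-\|y\oplus f\|}$, with expectation $E_f$.

A *model* $m$ maps $y$ to $n$ boolean predictions $g_1(y),\dots,g_n(y)$. It is *$k$-local* if each $g_j$ depends only on a fixed set of $k$ labels. Any rule applied to the labels of the $k$ nearest neighbors is $k$-local, and every model is $n$-local.

Let $\pi_j(f)$ be the smaller of $P_f(g_j=0)$ and $P_f(g_j=1)$. For independent label vectors $y$ and $y'$, Turney's expected instability, per prediction, is:

$$s(f)=\frac1n E_f\|m(y)\oplus m(y')\|=\frac1n\sum_{j=1}^n 2\pi_j(1-\pi_j) \tag{3}$$

The $j$-th term of the sum lies between $\pi_j$ and $2\pi_j$, and is at most $1/2$.

### 2.2 Tests

A *test* is a function $T$ from label vectors to $[0,1]$. It gives the probability of certifying the model as stable. Fix a tolerance $\eta\in(0,1/2)$ and a level $\alpha\in(0,1/2)$. A test is *valid* if:

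$$E_fT\le\alpha \quad\text{whenever } s(f)\ge\eta \tag{4}$$

Its *power at* $\epsilon$ is the minimum of $E_fT$ over targets with $s(f)\le\epsilon$, taken to be 1 if there are none. The power that can be guaranteed is:

$$\Pi_{n,k}(\epsilon)=\min_{k\text{-local } m}\ \ \max_{\text{valid } T}\ (\text{power of } T \text{ at } \epsilon) \tag{5}$$

The constant test $T=\alpha$ is valid, so $\Pi_{n,k}\ge\alpha$.

Define $h\in(0,1/2)$ by $2h(1-h)=\eta$, and define:

$$\beta(h,\lambda)=\Phi(\Phi^{-1}(1-h)-\lambda) \tag{6}$$

We let $k\to\infty$, with any $n=n(k)\ge k$. We write $\epsilon=e^{-L}$. Unless otherwise stated, the sequence $L=L(k)$ satisfies:

$$L/\sqrt{kV}\to\lambda\in[0,\infty) \qquad\text{and}\qquad L/k^{1/3}\to\infty \tag{7}$$

The second condition is automatic when $\lambda>0$. The theorems are stated for sufficiently large $k$. Every $o(1)$ term is uniform over models, targets, events, and distributions on targets.

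The assumptions behind these definitions are as follows:

1. The model is deterministic, and the test may depend on it in any way.
2. The noise level is known.
3. Every boolean vector is a possible target.
4. Computation is free.

## 3 Single Prediction

A single prediction uses $k$ labels, so in this section targets and label vectors belong to $\Omega=\{0,1\}^k$. Let $y^i$ be $y$ with its $i$-th element negated. The *increments* of a function $\psi$ on $\Omega$ are the numbers $|\psi(y^i)-\psi(y)|$. Define:

$$\Gamma\psi(y)=pq\sum_{i=1}^k(\psi(y^i)-\psi(y))^2 \tag{8}$$

### 3.1 Two Inequalities

Let $\varphi=\Phi'$ and $I(u)=\varphi(\Phi^{-1}(u))$, so that $I''=-1/I$. The first lemma adapts the inequality of Bobkov (1997), and his proof, to biased bits.

**Lemma 1:** Let $J\subset(0,1)$ be a closed interval and let $K>1$. There is a $\zeta>0$, independent of $k$ and $f$, such that every $\psi:\Omega\to J$ with increments at most $\zeta$ satisfies:

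$$I(E_f\psi)\le E_f\sqrt{I(\psi)^2+K\,\Gamma\psi} \tag{9}$$

*Proof:* When $k=1$, $\Gamma\psi$ is a constant $v$, equal to the variance of $\psi$. Let $u=E_f\psi$. Taylor's theorem gives:

$$I(u)-E_fI(\psi)=(1+O(\zeta))\frac{v}{2I(u)} \tag{10}$$

$$E_f\sqrt{I(\psi)^2+Kv}-E_fI(\psi)=(1+O(\zeta))\frac{Kv}{2I(u)} \tag{11}$$

The implied constants depend only on $J$ and $K$. Since $K>1$, (9) holds for small $\zeta$.

Keep this $\zeta$ and use induction on $k$. Let $\psi_b$ be $\psi$ with its last argument set to $b$, and let $E'$ average over the other arguments. Convexity of the Euclidean norm, followed by the induction hypothesis, gives:

$$E'\sqrt{I(\psi_b)^2+K\Gamma\psi_b+Kpq(\psi_1-\psi_0)^2}\ \ge\ \sqrt{I(E'\psi_b)^2+Kpq(E'\psi_1-E'\psi_0)^2} \tag{12}$$

The numbers $E'\psi_0$ and $E'\psi_1$ lie in $J$ and differ by at most $\zeta$. Average over $b$ and apply the case $k=1$. $\square$

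A *mixture* is a function $M=\sum_{c\in\Omega}a_cP_c$, with weights $a_c\ge0$ that are not all zero. Its *far part* $M^*(y)$ is the sum of the terms $a_cP_c(y)$ with $\|y\oplus c\|>pk+k^{4/5}$. Given a target $f$, define:

$$d_i(y)=\ln\frac{M(y\text{ with } y_i \text{ set to } f_i)}{M(y\text{ with } y_i \text{ set to } 1-f_i)} \tag{13}$$

An individual $d_i$ can lie anywhere in $[-\ell,\ell]$. The next lemma shows that, in mean square, the $d_i$ behave as if they were confined to $[0,\ell]$. This is the source of the exact constant in (1).

**Lemma 2:** Let $w:\Omega\to[0,1]$ have increments at most $\zeta$. For a constant $C$ depending only on $p$:

$$E_f\left[\frac wk\sum_{i}\left(d_i-\frac\ell2\right)^2\right]\le\frac{\ell^2}{4}E_fw+C\left(\zeta+k^{-1/5}+E_f\frac{M^*}{M}\right) \tag{14}$$

*Proof:* If $D=\|y\oplus c\|$, then:

$$\frac1k\sum_i\frac{P_c(y^i)}{P_c(y)}=\frac Dk\,\frac qp+\left(1-\frac Dk\right)\frac pq=1+\left(\frac Dk-p\right)\left(\frac qp-\frac pq\right) \tag{15}$$

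Let $r_i(y)=M(y^i)/M(y)$, which lies in $[p/q,q/p]$. Averaging (15) with weights $a_cP_c(y)/M(y)$ gives:

$$\frac1k\sum_ir_i\le1+\frac qp\left(k^{-1/5}+\frac{M^*}{M}\right) \tag{16}$$

Let $\bar r_i$ be the conditional expectation of $r_i$ under $P_f$, given all labels except the $i$-th:

$$\bar r_i=qe^{-d_i}+pe^{d_i}=2\sqrt{pq}\,\cosh(d_i-\ell/2) \tag{17}$$

The function $v\mapsto2\sqrt{pq}\cosh\sqrt v$ is convex for $v\ge0$, because its power series has positive coefficients. At $v=\ell^2/4$ it has value 1 and some slope $\kappa>0$. Therefore:

$$\bar r_i\ge1+\kappa\left((d_i-\ell/2)^2-\ell^2/4\right) \tag{18}$$

The function $w$ is within $\zeta$ of a function that does not depend on $y_i$, and $r_i-\bar r_i$ is orthogonal to every such function. Hence $E_f(w\bar r_i)\le E_f(wr_i)+\zeta q/p$. Multiply (18) by $w$, take expectations, average over $i$, and use (16). This yields (14) with $C=q/(p\kappa)$. $\square$

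### 3.2 Rare Events

Suppose that an event $B$ is very rare for some targets and has probability at least $h$ for others. Simply observing whether $B$ occurs may miss a target of the second kind with probability $1-h$. The next theorem lowers this probability to $\beta(h,\lambda)$, whatever the shape of $B$.

**Theorem 1:** For every $B\subseteq\Omega$ there is a test $T$ such that:

$$E_f(1-T)\le2k^{-2}\quad\text{whenever } P_f(B)\le e^{-L} \tag{19}$$

$$E_fT\le\beta(h,\lambda)+o(1)\quad\text{whenever } P_f(B)\ge h \tag{20}$$

*Proof:* If $\lambda=0$, use the indicator of the complement of $B$. If either class of targets is empty, use a constant. We may therefore exclude these cases. Write $\beta=\beta(h,\lambda)$.

Let $\mu$ and $\nu$ be distributions on the targets in (19) and (20), respectively. Put $Q=\sum_f\mu(f)P_f$ and $R=\sum_f\nu(f)P_f$. It is enough to find, for each such pair, a test with:

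$$k^2E_Q(1-T)+E_RT\le\beta+o(1) \tag{21}$$

Indeed, the minimax theorem then supplies one test satisfying (21) for all pairs. Both terms are nonnegative, so (19) and (20) follow.

Take $T$ to be the indicator of $A=\{y:R(y)\le k^3Q(y)\}$. The complement of $A$ has $Q$-probability at most $k^{-3}$. It remains to prove that $R(A)\le\beta+o(1)$.

Define:

$$M_1=Q+R\qquad M_2=Q+e^{-L}R\qquad Z=\frac{\ln(M_1/M_2)}{\sqrt{kV}} \tag{22}$$

Then $0\le Z\le\lambda+o(1)$, and the increments of $Z$ are at most $2\ell/\sqrt{kV}$. Let $B'$ be the part of $B$ where $Q>ke^{-L}R$. Since $Q(B)\le e^{-L}$, we have $R(B')\le1/k$. The ratio $M_1/M_2$ is at most $1+k^3$ on $A$ and at least $e^L/(k+1)$ on $B\setminus B'$. Thus:

$$Z=o(1)\ \text{ on } A\qquad\qquad Z=\lambda+o(1)\ \text{ on } B\setminus B' \tag{23}$$

By Hoeffding's inequality, the far part of each $M_b$ has total mass at most $2\exp(-2k^{3/5})$. Also $R\le e^LM_b$ and $L=O(\sqrt k)$, so $E_R(M_b^*/M_b)\le1/k$. By Markov's inequality, all targets outside a set of $\nu$-probability $3k^{-1/2}$ satisfy:

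$$P_f(B')+E_f\frac{M_1^*}{M_1}+E_f\frac{M_2^*}{M_2}\le k^{-1/2} \tag{24}$$

Fix a target that satisfies (24) and has $P_f(B)\ge h$. It suffices to show that $P_f(A)\le\beta+o(1)$.

Let $d_{1,i}$ and $d_{2,i}$ be the quantities (13) for $M_1$ and $M_2$. Then:

$$\Gamma Z=\frac1{k\ell^2}\sum_i(d_{1,i}-d_{2,i})^2\le\frac2{k\ell^2}\sum_i\left[(d_{1,i}-\ell/2)^2+(d_{2,i}-\ell/2)^2\right] \tag{25}$$

By Lemma 2, every $w:\Omega\to[0,1]$ with increments $O(k^{-1/2})$ satisfies:

$$E_f(w\,\Gamma Z)\le E_fw+o(1) \tag{26}$$

Fix $\omega>0$ so small that $2\sqrt\omega<\lambda$ and $\gamma=\Phi(-\omega^{-1/2})<h$. For $0\le x\le\lambda$, define:

$$\psi_x=\Phi\left(\frac{x-Z}\omega\right)\qquad w_x=\varphi\left(\frac{x-Z}\omega\right)\qquad F(x)=E_f\psi_x \tag{27}$$

We have $I(\psi_x)=w_x$ and $F'(x)=E_fw_x/\omega$. The argument $(x-Z)/\omega$ stays in a fixed bounded interval. Hence $\psi_x$ stays in a fixed closed subinterval of $(0,1)$, $w_x$ is bounded away from zero, and both have increments $O(k^{-1/2})$. The mean value theorem gives $\Gamma\psi_x=(1+o(1))\,\omega^{-2}w_x^2\,\Gamma Z$.

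Lemma 1 applies with any fixed $K>1$ once $k$ is large. Using it, then the Cauchy–Schwarz inequality, then (26), we get, uniformly in $x$:

$$\begin{aligned}
I(F(x))&\le(1+o(1))\,E_f\left[w_x\sqrt{1+\omega^{-2}\Gamma Z}\right]\\
&\le(1+o(1))\sqrt{E_fw_x\,\left(E_fw_x+\omega^{-2}E_f(w_x\Gamma Z)\right)}\\
&\le(1+o(1))\sqrt{1+\omega^2}\ F'(x)
\end{aligned} \tag{28}$$

The derivative of $\Phi^{-1}(F)$ is $F'/I(F)$. Integration gives:

$$\Phi^{-1}(F(\sqrt\omega))\le\Phi^{-1}(F(\lambda-\sqrt\omega))-\frac{\lambda-2\sqrt\omega}{\sqrt{1+\omega^2}}+o(1) \tag{29}$$

By (23) and (24), $F(\sqrt\omega)\ge P_f(A)-\gamma-o(1)$ and $F(\lambda-\sqrt\omega)\le1-h+\gamma+o(1)$. Therefore:

$$P_f(A)\le\Phi\left(\Phi^{-1}(1-h+\gamma)-\frac{\lambda-2\sqrt\omega}{\sqrt{1+\omega^2}}\right)+\gamma+o(1) \tag{30}$$

Let $k\to\infty$ and then $\omega\to0$. The right side tends to $\beta$. $\square$

### 3.3 Extra Noise

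A prediction can be stable in two ways, by being nearly always 0 or nearly always 1. Applying Theorem 1 to each way would give an unstable target two chances to pass. The next theorem removes one of them. Its proof adds a little noise to the labels, as in randomized smoothing (Cohen *et al.*, 2019; Rosenfeld *et al.*, 2020).

**Theorem 2:** For every $g:\Omega\to\{0,1\}$ there are disjoint sets $U_0$ and $U_1$ such that:

$$P_f(U_b)\ge1-e^{-L/8}\quad\text{whenever } P_f(g\ne b)\le e^{-L} \tag{31}$$

$$P_f(U_0)\,P_f(U_1)=O\left(\sqrt{k/L^3}\right)\quad\text{for every } f \tag{32}$$

*Proof:* The case of constant $g$ is trivial, so assume that $g$ takes both values. Let $z'$ have independent elements that equal 1 with probability $\delta=\sqrt{pqL/(2k)}$. Note that $\delta\to0$. Define:

$$u_b(y)=\Pr(g(y\oplus z')\ne b)\qquad U_b=\{y:u_b(y)\le e^{-L/8}\} \tag{33}$$

The sets are disjoint because $u_0+u_1=1$.

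Under target $f$, the distribution $P'$ of $y\oplus z'$ has noise level $p'=p+\delta(1-2p)$. Thus:

$$\sum_y\frac{P'(y)^2}{P_f(y)}=\left(1+\frac{(p'-p)^2}{pq}\right)^k\le e^{L/2} \tag{34}$$

If $P_f(g\ne b)\le e^{-L}$, the Cauchy–Schwarz inequality gives $E_fu_b=P'(g\ne b)\le e^{-L/4}$. Markov's inequality gives (31).

For (32), write $u=u_0$, which is positive everywhere. Fix $y$, and let $\tau_i$ be the probability that $z'_i=1$, given $g(y\oplus z')=1$. Then:

$$\frac{u(y^i)}{u(y)}=\tau_i\frac{1-\delta}\delta+(1-\tau_i)\frac\delta{1-\delta}=1+(\tau_i-\delta)\frac{1-2\delta}{\delta(1-\delta)} \tag{35}$$

If this ratio exceeds 1, then $\tau_i>\delta$ and the ratio is at most $\tau_i/\delta$.

The conditional distribution of $z'$ has relative entropy $\ln(1/u(y))$ with respect to its original product distribution. This is at least the sum of the relative entropies of the marginals. The $i$-th of these is at least $(\sqrt{\tau_i}-\sqrt\delta)^2$, since relative entropy dominates squared Hellinger distance. When $\tau_i>\delta$, this in turn is at least $(\delta/4)\ln^2(\tau_i/\delta)$. Writing $x_+=\max(x,0)$, we obtain:

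$$\sum_i(\ln u(y^i)-\ln u(y))_+^2\le\frac4\delta\ln\frac1{u(y)} \tag{36}$$

Let $\psi=\max(\ln u,-L/8)$. If $\psi(y^i)>\psi(y)$ for some $i$, then $u(y)\ge\delta u(y^i)>\delta e^{-L/8}\ge e^{-L/4}$. It follows that, for every $y$:

$$\sum_i(\psi(y^i)-\psi(y))_+^2\le L/\delta \tag{37}$$

Given the other labels, $y_i$ selects the lower of the two possible values of $\psi$ with probability at least $p\ge pq$. Hence $E_f\Gamma\psi\le L/\delta$. By the Efron–Stein inequality, the variance of $\psi$ is at most $E_f\Gamma\psi$.

On $U_0$ we have $\psi=-L/8$. On $U_1$ we have $\psi\ge-\ln2\ge-L/16$. The variance is therefore at least $P_f(U_0)P_f(U_1)(L/16)^2$. So $P_f(U_0)P_f(U_1)\le256/(\delta L)$, which is (32). $\square$

The two theorems combine into a test for one prediction.

**Theorem 3:** Let $g:\Omega\to\{0,1\}$, and let $\pi(f)$ be the probability of its less likely value. There is a test $T$ such that $E_f(1-T)\le3k^{-2}$ whenever $\pi(f)\le e^{-L}$, and $E_fT\le\beta(h,\lambda)+o(1)$ whenever $\pi(f)\ge h$.

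*Proof:* Let $T_b$ be the test of Theorem 1 for the event $\{g\ne b\}$. Set $T=T_b$ on $U_b$, and $T=0$ outside $U_0\cup U_1$. If $P_f(g\ne b)\le e^{-L}$, then $E_f(1-T)\le e^{-L/8}+2k^{-2}\le3k^{-2}$.

If $\pi(f)\ge h$, then (20) holds for both $T_0$ and $T_1$. By (7) and (32), $P_f(U_b)=o(1)$ for some $b$. Thus $E_fT\le P_f(U_b)+E_fT_{1-b}\le\beta(h,\lambda)+o(1)$. $\square$

## 4 Local Models

This section returns to models with $n$ predictions. It treats the general case, the worst case, and voting.

### 4.1 General Case

The next theorem shows that the power (1) can always be reached, however large $n$ is.

**Theorem 4:** Under (7):

$$\liminf\ \Pi_{n,k}(e^{-L})\ge\min\{1,\ \alpha/\beta(h,\lambda)\} \tag{38}$$

*Proof:* Fix $\beta'>\beta(h,\lambda)$, and choose $h'\in(0,h)$ with $\beta(h',\lambda)<\beta'$. Apply Theorem 3 to each $g_j$, with $h'$ in place of $h$ and $L-2\ln k$ in place of $L$. Call the resulting tests $T_j$, and define:

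$$G(y)=\frac1n\sum_j(1-T_j(y))\qquad A=\{y:G(y)\le1/k\} \tag{39}$$

Suppose that $s(f)\le e^{-L}$. At most a fraction $k^{-2}$ of the predictions have $\pi_j>k^2e^{-L}$. Hence $E_fG\le4k^{-2}$ and $P_f(A)\ge1-4/k$.

Suppose that $s(f)\ge\eta$. Let $H=\{j:\pi_j\ge h'\}$. By (3), $\eta\le2h'(1-h')+|H|/(2n)$, so $|H|/n$ is bounded below by a positive constant. On $A$, the average of $T_j$ over $H$ is therefore at least $1-O(1/k)$. The expectation of this average is at most $\beta(h',\lambda)+o(1)$. Thus $P_f(A)\le\beta'$ for large $k$.

The test that equals $\min\{1,\alpha/\beta'\}$ on $A$ and 0 elsewhere is valid. Its power tends to $\min\{1,\alpha/\beta'\}$ or better. Let $\beta'$ decrease to $\beta(h,\lambda)$. $\square$

### 4.2 Worst Case

The worst model stores random prototypes and asks whether the label vector is close to one of them. A prototype is an unstable target. When the noise carries it far enough, however, the data look as if they came from a typical target, which is stable. The proof uses soft covering (Wyner, 1975; Han & Verdú, 1993).

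**Theorem 5:** Assume only that $L\ge0$ and $L/\sqrt{kV}\to\lambda\in[0,\infty)$. Then:

$$\limsup\ \Pi_{n,k}(e^{-L})\le\alpha/\beta(h,\lambda) \tag{40}$$

*Proof:* All $n$ predictions will equal one function $g$ of the first $k$ labels. We use only targets that are 0 in the remaining positions. After averaging a test over the labels in those positions, we may assume $n=k$.

Fix $h'\in(h,1/2)$. Let $\theta(D)=p^Dq^{k-D}$, which decreases with $D$. Define:

$$D_1=\left\lfloor pk+\Phi^{-1}(h')\sqrt{kpq}\right\rfloor\qquad D_2=D_1+\left\lceil\frac{L+3\ln k}{\ell}\right\rceil\qquad N=\left\lceil k2^k\theta(D_2)\right\rceil \tag{41}$$

The Central Limit Theorem gives:

$$\Pr(\|z\|\le D_1)\to h'\qquad\qquad\beta_k=\Pr(\|z\|\ge D_2)\to\beta(h',\lambda) \tag{42}$$

Since $D_2=pk+O(\sqrt k)$ and $2p^pq^q>1$, we have $2^k\theta(D_2)\to\infty$. Hence $N\le2k2^k\theta(D_2)$.

Choose prototypes $c_1,\dots,c_N$ independently and uniformly from $\Omega$. Let $g(y)=1$ exactly when $y$ is within distance $D_1$ of a prototype. A ball of radius $D_1$ contains at most $1/\theta(D_1)$ points. The total size of the $N$ balls, divided by $2^k$, is thus at most:

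$$\frac{N}{2^k\theta(D_1)}\le2k\,e^{-\ell(D_2-D_1)}\le2k^{-2}e^{-L} \tag{43}$$

First, most targets are stable. The average of $P_f$ over all $f$ is uniform, and $s(f)\le2P_f(g=1)$. By (43), $s(f)\le e^{-L}$ for all but a fraction $4k^{-2}$ of the targets, whatever the prototypes are.

Second, most prototypes are unstable. The probability $P_{c_j}(g=1)$ equals $\Pr(\|z\|\le D_1)$ plus a nonnegative contribution from the other balls. By independence and (43), this contribution has expectation at most $2k^{-2}$. Call $j$ *bad* if it exceeds $1/k$. The expected fraction of bad indices is at most $2/k$. For every other index, $h<P_{c_j}(g=1)<1/2$, so $s(c_j)\ge\eta$.

Third, consider:

$$W(y)=\frac1N\sum_jP_{c_j}(y)\,\mathbf 1\{\|y\oplus c_j\|\ge D_2\} \tag{44}$$

The $N$ summands are independent, lie in $[0,\theta(D_2)]$, and have mean $\beta_k2^{-k}$. The variance of $W(y)$ is at most $\theta(D_2)2^{-k}/N\le4^{-k}/k$. Therefore $\sum_y|W(y)-\beta_k2^{-k}|$ has expectation at most $k^{-1/2}$. Fix prototypes for which both this sum and the fraction of bad indices are $o(1)$.

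Let $T$ be a valid test, with uniform average $\bar T$. Then:

$$\alpha+o(1)\ge\frac1N\sum_jE_{c_j}T\ge\sum_yW(y)T(y)\ge\beta_k\bar T-o(1) \tag{45}$$

The number $\bar T$ is also the average of $E_fT$ over all targets, so it is at least $1-4k^{-2}$ times the power. The power is thus at most $\alpha/\beta(h',\lambda)+o(1)$. Let $h'$ decrease to $h$. $\square$

We can now state the main result.

**Theorem 6:** Let $k\to\infty$, with any $n\ge k$. Under (7):

$$\Pi_{n,k}(e^{-L})\ \to\ \min\left\{1,\ \frac\alpha{\Phi(\Phi^{-1}(1-h)-\lambda)}\right\} \tag{46}$$

For an arbitrary sequence $\epsilon\in(0,1)$, $\Pi_{n,k}(\epsilon)\to1$ if and only if:

$$\liminf\frac{\ln(1/\epsilon)}{\sqrt{kV}}\ \ge\ \lambda^*=\Phi^{-1}(1-h)+\Phi^{-1}(1-\alpha) \tag{47}$$

*Proof:* Theorems 4 and 5 give (46). Note that $\beta(h,\lambda)\le\alpha$ exactly when $\lambda\ge\lambda^*$. If (47) holds, apply Theorem 4 with $L=\min\{\ln(1/\epsilon),\lambda^*\sqrt{kV}\}$, since decreasing $\epsilon$ cannot decrease the power. If (47) fails, apply Theorem 5 along a subsequence with limit $\lambda<\lambda^*$. $\square$

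### 4.3 Voting

Voting does not suffer from this problem, because the margin of a vote is visible in the data.

**Theorem 7:** Let $g_j=1$ exactly when $S_j>tk$, where $S_j$ is a sum of $k$ distinct labels and $t$ is a threshold. If $k\to\infty$ and $\epsilon\to0$ at any rate, there is a valid test whose power at $\epsilon$ tends to 1.

*Proof:* The variance of $S_j$ is $kpq$ for every target. Let $\Delta_j=|E_fS_j-tk|/\sqrt{kpq}$. The Berry–Esseen and Chebyshev inequalities give:

$$\Phi(-\Delta_j)-(kpq)^{-1/2}\le\pi_j\le\Delta_j^{-2} \tag{48}$$

Define $a$ by $\Phi(-2a)=\sqrt\epsilon+(kpq)^{-1/2}$, so that $a\to\infty$. Call a vote *close* if $|S_j-tk|\le a\sqrt{kpq}$. Certify the model when fewer than $\eta n/2$ votes are close.

If $s(f)\le\epsilon$, all but a fraction $\sqrt\epsilon$ of the votes have $\pi_j\le\sqrt\epsilon$, and hence $\Delta_j\ge2a$. Each of these is close with probability at most $a^{-2}$. By Markov's inequality, the model is certified with probability $1-o(1)$.

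If $s(f)\ge\eta$, at least $\eta n$ terms of (3) are at least $\eta/2$. These votes have $\pi_j\ge\eta/4$, and hence $\Delta_j\le2/\sqrt\eta$. Each fails to be close with probability at most $(a-2/\sqrt\eta)^{-2}$. Certification requires at least half of them to fail, which has probability $o(1)$ by Markov's inequality. $\square$

## 5 Application

The single nearest neighbor rule has instability $2pq$ (Turney, 1994). Suppose that we replace it with another rule and want to confirm that the replacement is more stable. Then $\eta=2pq$ and $h=p$. For $p=0.1$ and $\alpha=0.05$, Theorem 6 gives the following limits:

| $\lambda$ | 0 | 1 | 2 | 2.5 | 2.93 or more |
|---|---|---|---|---|---|
| Guaranteed power | 0.056 | 0.082 | 0.21 | 0.45 | 1 |

If the replacement is a vote, any vanishing instability can be confirmed. If it is an arbitrary rule, confirmation is guaranteed only when the instability is below about $\exp(-1.93\sqrt k)$. Even at instability $\exp(-k^{0.49})$, there are rules for which the best test has limiting power 0.056, compared with 0.05 for ignoring the data.

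The limitation covers every procedure that starts from one training set, including the bootstrap and Monte Carlo simulation. A procedure that does better must rely on some special property of the model or the target.

## 6 Related Work

The noise model, the definition of instability, and the idea of assessing it from the training set are due to Turney (1994). His estimators are designed for voting, and he does not consider what is possible for an arbitrary rule. Sun *et al.* (2016) study a similar quantity for nearest neighbor classifiers with random inputs.

The closest work on testing is Kim and Barber (2021), which concerns the effect of deleting one example. With only one training set's worth of data, they bound the power of any black-box test by $\alpha/(1-\delta)$, where $\delta$ is their tolerated probability of instability. Their proof alters the algorithm in places that the test does not examine. Luo and Barber (2024) extend this to finite data spaces with a computational budget. Their bounds place no restriction on exhaustive search over a finite space.

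The present paper allows exhaustive search, for Turney's notion of stability. The value $\alpha/(1-h)$ in (46) at $\lambda=0$ has the same form as Kim and Barber's bound, but it arises with the algorithm fully known. The rise to full power at $\lambda^*$ has no counterpart in those papers.

The constant $V$ governs the second-order term in channel coding (Polyanskiy *et al.*, 2010). Theorem 1 is related to the blowing-up method of Ahlswede *et al.* (1976) and the smoothing method of Liu *et al.* (2018). The latter reaches the square-root scale but does not by itself recover the dispersion. Bounded increments of the logarithm of a mixture are a familiar tool (Polyanskiy & Verdú, 2014). Used alone in our proof, they would give $4V$ in place of $V$. Lemma 2 removes this loss. Tillich and Zémor (2000) earlier applied inequalities of Bobkov's type to decoding error.

## 7 Future Work

When $\ln(1/\epsilon)=O(k^{1/3})$, the results here place the guaranteed power between $\alpha$ and $\alpha/(1-h)+o(1)$, but do not determine its limit. It is not known whether the exponent $1/3$ in (7) is necessary.

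The test of Theorem 1 is the solution of a linear program of exponential size, and the model of Theorem 5 stores exponentially many prototypes. The threshold for efficiently computable models may be different. Labels with more than two values, and asymmetric noise, would require a replacement for Lemma 2.

## 8 Conclusion

One noisy training set can certify the stability of any $k$-local learning algorithm, provided that the instability is at most $\exp(-(\lambda^*+o(1))\sqrt{kV})$. The constant $\lambda^*$ cannot be reduced, and formula (46) gives the power that remains at smaller values of $\lambda$. Turney's proposal to assess stability from the training set works for voting, but for general algorithms it works only when the instability is extremely small.

## Appendix: List of Symbols

| | |
|---|---|
| $\alpha$ | the permitted probability of a false certificate |
| $\beta(h,\lambda)$ | $\Phi(\Phi^{-1}(1-h)-\lambda)$ |
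| $\Gamma\psi$ | $pq$ times the sum of the squared increments of $\psi$ |
| $\epsilon=e^{-L}$ | the instability at which power is measured |
| $\eta=2h(1-h)$ | the instability to be ruled out |
| $\lambda$, $\lambda^*$ | the limit of $L/\sqrt{kV}$, and its critical value |
| $\pi_j$ | the probability of the less likely value of $g_j$ |
| $\Pi_{n,k}$ | the guaranteed power |
| $s(f)$ | the expected instability per prediction |
| $\ell$, $V$ | $\ln(q/p)$ and $pq\ell^2$ |
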